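\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Drift}{Drift}
\DeclareMathOperator{\diam}{diam}

\title{Obeying Every Conservation Law Without Discovering Any:\\ The Optimal Trade-off for Trustworthy Dynamical System Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned vector field with error $\delta$ can violate a conservation law by $\delta t$ at time $t$. Methods such as ConCerNet first discover invariants and then project onto them, but what they provably conserve is the learned function rather than the true law. We show that exact discovery is unnecessary. Any learned model can be corrected by at most $\eta$ so that \emph{every} analytic conservation law of the unknown system drifts by $\tilde O(\delta/\eta)$, on \emph{every} trajectory and for \emph{all} time. Nothing is assumed about the number or independence of the laws, their critical points, or ergodicity. The correction has two steps: (i) a convex contrastive problem that weights all polynomial observables by how slowly they vary; (ii) a smooth \textbf{gated projection layer} that acts only near selected level sets. A lower bound shows that the trade-off is optimal up to logarithms. From $N$ noisy derivative observations of an analytic system, the best attainable product of accuracy and all-time drift is $\tilde\Theta(N^{-1/2})$ in every dimension $n\ge2$. Yet no number of observations suffices to decide reliably whether a single nonconstant law exists.
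\end{abstract}

\section{Introduction}

A simulated planet should stay on its ellipse, and a simulated reaction should not create mass. Learned models of dynamics usually fail such tests in long runs, because small errors in the vector field accumulate. If the conservation laws are known, they can be built into the model. Zhang et al.~\cite{concernet} asked for the same reliability when they are unknown. Their framework, ConCerNet, learns an invariant $H$ by contrastive learning and projects the learned dynamics onto the level sets of $H$.

The projected model conserves $H$. This protects the true laws only if $H$ captures all of them, and \cite{concernet} gives no such guarantee. In its Kepler experiment, for instance, the learned function tracks angular momentum and the other laws are not recovered. So the main question is still open:
\begin{quote}
\textbf{Q1:} \textit{Can a model built from finitely many noisy observations respect all the unknown conservation laws of the true system, for all time?}
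\end{quote}

There are three reasons for doubt. First, arbitrarily weak damping destroys every law, so finite data cannot tell which laws hold. Second, systems that fit the same data can have incompatible laws, and enforcing all of them may forbid any motion. Third, projection is unstable where gradients degenerate. The field $f=(0,1)$ conserves $x_1^2$, but projecting it onto the level sets of $x_1^2+\epsilon x_2$ gives the zero vector on the line $x_1=0$, for every $\epsilon\ne0$. These obstacles suggest that conservation has a cost:
\begin{quote}
\textbf{Q2:} \textit{How much accuracy must be given up for a given level of conservation?}
\end{quote}

We answer Q1 positively and Q2 up to logarithmic factors. Let $n$ be the dimension of the state, $\delta$ the error of a base model, $\eta$ the error we tolerate, and $\rho$ the largest drift of a normalized law over infinite time. Our contributions are the following.
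\begin{enumerate}
\item We introduce a \textbf{gated projection layer}. It reduces to the layer of \cite{concernet} when all gates are open. We prove that the gates can always be placed so that the layer is well conditioned, however degenerate the learned invariants are (Proposition~\ref{prop:walls}).
\item We prove that one corrected model achieves $\rho=O\big((\delta/\eta)\log^{O(n)}(1/\delta)\big)$ for all analytic laws of all systems within $\delta$ of the base model. Each such law is within $\rho$ of an \emph{exact} invariant of the corrected model. For polynomial laws of bounded degree there is no logarithm (Theorems~\ref{thm:poly} and~\ref{thm:analytic}).
\item We prove that no method can improve the product $\eta\rho\approx\delta$, and that a logarithm with exponent linear in $n$ is necessary (Theorem~\ref{thm:lower}).
\item We determine the minimax trade-off $\eta\rho=\tilde\Theta(N^{-1/2})$ for $N$ noisy samples (Theorem~\ref{thm:stat}).
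\item We extend the upper bound to discrete-time models, which covers autoregressive simulators and numerical integrators (Theorem~\ref{thm:maps}).
\end{enumerate}

\section{Background and Related Work}

\subsection{Contrastive Learning of Invariants}
States on one trajectory share the values of all invariants, so they can serve as positive pairs \cite{wetzel,ha,concernet}. For a scalar invariant, \cite{concernet} shows that suitable reparameterizations of the true law are directional local minima of a population loss. Other methods search the null space of the Lie derivative \cite{kaiser} or penalize functional dependence among several networks \cite{poincare,adriazola}. Adriazola et al.~\cite{adriazola} characterize the zeros of their loss in the infinite-sample limit. Ray~\cite{ray} bounds the instantaneous rate of change of a true law under a learned field. These results do not control long simulations.

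\subsection{Dynamical System Modeling with Conserved Properties}
Known invariants can be enforced by projection or stabilization \cite{hairer,white23,white24}. Hamiltonian networks \cite{hnn}, FINDE \cite{finde}, ConCerNet \cite{concernet} and the compiler of Yu et al.~\cite{yu} conserve learned functions exactly. Wang~\cite{wang} stresses that a model can conserve its own invariant while the physical one drifts, and gives certificates for the physical invariant. Those bounds grow linearly in time, and for several invariants they assume a Jacobian of full rank. Table~\ref{tab:compare} compares the guarantees. We know of no earlier bound that is uniform in time and covers all unknown laws, and of no earlier lower bound for this problem.

\begin{table}[t]
\centering
\caption{Conservation guarantees for learned dynamics.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Quantity controlled & Horizon & Input about the laws\\
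\midrule
Constrained models \cite{white23,white24} & given laws & infinite & their formulas\\
FINDE, ConCerNet \cite{finde,concernet} & learned functions & infinite & how many to learn\\
Certified horizons \cite{wang} & given laws & finite & their formulas\\
This paper & all analytic true laws & infinite & radius of analyticity\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Quantitative Transversality}
Our proof borrows several ideas. Step~1 is John's ellipsoid \cite{john} in a space of observables. Lemma~\ref{lem:sard} is a quantitative Sard theorem in the manner of Yomdin \cite{yomdin}, proved along semialgebraic curves as in Kurdyka's work \cite{kurdyka}. Obtaining global transversality from local perturbations is Donaldson's idea \cite{donaldson}. We also use sparse covers \cite{awerbuch}, random hyperplanes \cite{gw}, and the local lemma applied to random partitions, as in \cite{gkl}. The new point is that these tools give a conditioning bound that is independent of the size of the learned representation. This is why the trade-off has the same exponent in every dimension.

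\section{Proposed Method: Gated Projection}\label{sec:method}

Let $\X\subset[-1,1]^n$ be compact with nonempty interior, and let $Q=[-3,3]^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its supremum over $\X$. The letter $C$ denotes absolute constants, which may change from line to line.

The input is a continuous base model $\hat f:\X\to\R^n$, such as a trained neural network. The parameters are a degree $d\ge1$, a correction budget $\eta\in(0,1]$ and a regularizer $\gamma>0$.

\subsection{Step 1: Weighting All Observables by Contrastive Learning}
Write $\D p=\hat f\cdot\nabla p$, applied componentwise to vector-valued functions. For a scalar or vector polynomial $p$ define
\[
[p]=\max\{\|\D p\|,\ \gamma\diam p(\X)\}.
\]
Let $e(x)\in\R^m$ list the $m=\binom{n+d}{n}-1$ nonconstant monomials of degree at most $d$. Among maps $H=Be$ with $B\in\R^{m\times m}$, solve
\begin{equation}\label{eq:step1}
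\text{maximize }\ \log\det\operatorname{Cov}(H(x))\quad\text{subject to }\ [H]\le1,
\end{equation}
where $x$ is uniform on $\X$. The objective separates independent states, and the constraint keeps successive states of a trajectory together. The problem is convex in $B^\top B$. The determinant prevents the outputs from becoming linearly dependent, as they did in the Kepler experiment of \cite{concernet}. No observable is ever classified as conserved or not: slowly varying ones simply receive large weights.

\subsection{Step 2: Enforcing Conservation on Selected Level Sets}
Holding $H$ constant would stop all motion. Instead, we cover the range of a rescaled copy of $H$ by balls and forbid the trajectory to cross their boundaries.

\begin{definition}\label{def:walls}
Let $Y:\R^n\to\R^m$ be a polynomial map and $0<\sigma\le1/2$. A \textbf{$\sigma$-wall system} for $Y$ is a finite family of functions and levels
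\[
\Phi_j(x)=|Y(x)-z_j|^2/\ell_j^2,\qquad z_j\in Y(Q),\quad \ell_j\in[3,15^n],\quad c_j\in[2,3],
\]
with the following two properties at every $x\in Q$. Call $j$ \emph{active} at $x$ if $|\Phi_j(x)-c_j|\le\sigma$.
\begin{itemize}
\item[(W1)] $\Phi_j(x)\le1$ for some $j$.
\item[(W2)] $|\sum_j\lambda_j\nabla\Phi_j(x)|\ge\sigma|\lambda|$ for every vector $\lambda$ supported on the active indices.
\end{itemize}
By (W2), at most $n$ indices are active at any point.
\end{definition}

Proposition~\ref{prop:walls} supplies wall systems with a value of $\sigma$ that depends only on $n$ and $d$. Take one for
\[
Y=\kappa H,\qquad \kappa=\frac{\sigma\eta}{16\sqrt n}.
\]
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define the gates $w_j=\psi((\Phi_j-c_j)/\sigma)$ and $W=\operatorname{diag}(w_j)$. Let $G$ be the matrix with columns $\nabla\Phi_j$. The corrected model is
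\begin{equation}\label{eq:layer}
\tilde f=\hat f-UG^\top\hat f,\qquad U=GW\big(WG^\top GW+\sigma^2(I-W^2)\big)^{-1}W.
\end{equation}
For $W=I$ this is the orthogonal projection used in \cite{concernet,finde}, and for $W=0$ it returns $\hat f$. Only active indices contribute, so the linear system has size at most $n\times n$.

\section{Theory}\label{sec:theory}

We first say what it means to respect all laws. Fix $r\in(0,1]$ and let $\X_r=\{z\in\mathbb C^n:\operatorname{dist}(z,\X)<r\}$. Let $\mathcal A_r$ be the space of bounded holomorphic functions on $\X_r$ that are real at real points, with norm $\|g\|_r=\sup_{\X_r}|g|$. The same notation applies to vector fields. Every function that is real analytic near $\X$ lies in some $\mathcal A_r$.

\begin{definition}
A \textbf{law} of a vector field $f$ is a function $g\in\mathcal A_r$ with $f\cdot\nabla g=0$ on $\X$. For a continuous field $v$, let $\Drift(v,g)$ be the supremum of $|g(x(t))-g(x(0))|$ over all $t\ge0$ and all solutions $x:[0,t]\to\X$ of $\dot x=v(x)$. We call $v$ \textbf{$(\eta,\rho)$-trustworthy} for $f$ if
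\[
\|v-f\|\le\eta\qquad\text{and}\qquad\Drift(v,g)\le\rho\|g\|_r\ \text{ for every law $g$ of $f$.}
\]
\end{definition}

\begin{remark}
Either condition alone is easy to meet, by $v=\hat f$ or by $v=0$. Drift is measured for as long as a trajectory remains in $\X$. If a law confines the true motion to the interior of $\X$ with a margin larger than its drift, then the simulated motion never leaves $\X$ either.
\end{remark}

The next statement is the geometric core of the paper. All proofs are in Appendix~\ref{app}.

\begin{proposition}\label{prop:walls}
For all $n,d\ge1$ there is $\sigma\ge(2^nd)^{-Cn}$ such that every polynomial map $Y:\R^n\to\R^m$ of degree at most $d$ has a $\sigma$-wall system. The number $\sigma$ depends neither on $m$ nor on the coefficients of $Y$.
\end{proposition}

It implies that all approximate invariants of a vector field can be made exact at once, by changing both the field and the invariants slightly.

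\begin{theorem}\label{thm:poly}
There is $\Lambda=\Lambda(n,d)\le(2^nd)^{Cn}$ such that the following holds for every continuous $\hat f$, every $\eta\in(0,1]$ and every $\gamma>0$. The field $\tilde f$ in \eqref{eq:layer} is the product of a $C^\infty$ matrix function with $\hat f$, and $\|\tilde f-\hat f\|\le\eta$. For every polynomial $p$ of degree at most $d$ there is a $C^\infty$ function $\tilde p$ on $Q$ with
\[
\tilde f\cdot\nabla\tilde p=0\ \text{ on }\X,\qquad\|p-\tilde p\|\le\frac{\Lambda}{\eta}\,[p].
\]
In particular $\Drift(\tilde f,p)\le2\Lambda[p]/\eta$.
\end{theorem}

The base model changes $p$ by at most $[p]\,t$ in time $t$. So, up to the factor $2\Lambda$, a correction of size $1/T$ makes the guarantee for time $T$ hold forever. Our main result applies this to the true system, which need not be smooth.

\begin{theorem}[All laws, for all time]\label{thm:analytic}
There are constants $C_1,C_2$ depending only on $\X$ and $r$ with the following property. Let $\|\hat f\|\le2$ and $0<\delta\le1/3$, and take $\gamma=\delta$ and $d=\lceil C_1\log(1/\delta)\rceil$. Then for every continuous $f$ with $\|f-\hat f\|\le\delta$, the field $\tilde f$ is $(\eta+\delta,\rho)$-trustworthy for $f$, where
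\[
\rho=C_2\,\frac{\delta}{\eta}\,\log^{Cn}(1/\delta).
\]
Moreover, every law $g$ of $f$ is within $\rho\|g\|_r$ on $\X$ of a smooth exact invariant of $\tilde f$.
\end{theorem}

The dependence on $\delta/\eta$ cannot be improved by any method. Put
\[
L_n(\rho)=\big(\tfrac12\log_{10}(1/\rho)\big)^{\lfloor n/2\rfloor-1}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $\X=[-1,1]^n$, $0<\eta\le1/(12\sqrt n)$ and $0<\rho<10^{-3}$. There are affine fields $f_+,f_-$ with $\|f_\pm\|_r\le1$ and
\[
\|f_+-f_-\|\le80\,\eta\rho/L_n(\rho)
\]
such that no continuous field is $(\eta,\rho)$-trustworthy for both. Hence a field that is $(\eta,\rho)$-trustworthy for every $f$ within $\delta$ of $\hat f=(f_++f_-)/2$ can exist only if $\eta\rho\ge\delta L_n(\rho)/40$.
\end{theorem}

We now pass to data. Let $\X$ be a finite union of closed boxes with nonempty interiors. The learner sees $N\ge3$ independent pairs $(x^i,f(x^i)+\xi^i)$, where $x^i$ is uniform on $\X$ and $\xi^i$ is independent standard Gaussian noise. Call $(\eta,\rho)\in(0,1]^2$ \textbf{attainable} if some learner, for every $f$ with $\|f\|_r\le1$, returns with probability at least $0.99$ a field that is $(\eta,\rho)$-trustworthy for $f$.

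\begin{theorem}[Minimax trade-off]\label{thm:stat}
\leavevmode
\begin{itemize}
\item[(a)] There is $C_3=C_3(\X,r)$ such that $(\eta,\rho)$ is attainable, by a $C^\infty$ field, whenever
\[
\eta\rho\ge C_3(\log N)^{Cn}/\sqrt N.
\]
\item[(b)] Under the hypotheses of Theorem~\ref{thm:lower}, every attainable pair satisfies
\[
\eta\rho\ge L_n(\rho)/(41\sqrt N).
\]
This holds even if the learner chooses the points $x^i$ adaptively.
\end{itemize}
\end{theorem}

Thus the minimax rate for the larger of $\eta$ and $\rho$ is $N^{-1/4}$ up to logarithms. At one end of the trade-off, the drift tends to zero while the accuracy stays within a polylogarithmic factor of $N^{-1/2}$.

The same layer works for models that predict the next state directly.

\begin{theorem}[Discrete time]\label{thm:maps}
Let $\hat F:\X\to[-2,2]^n$ be continuous, and define $[p]$ using $\D p=p\circ\hat F-p$. For every $\eta\in(0,1]$ and $\gamma>0$ there is a map $\tilde F:\X\to Q$, as smooth as $\hat F$, with $\|\tilde F-\hat F\|\le\eta$ and the following property. For every polynomial $p$ of degree at most $d$ there is a smooth $\tilde p$ on $Q$ with $\tilde p\circ\tilde F=\tilde p$ on $\X$ and $\|p-\tilde p\|\le\Lambda[p]/\eta$.
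\end{theorem}

\begin{remark}
Apply Theorem~\ref{thm:maps} to the Euler step $\hat F(x)=x+h\hat f(x)$, with $h\eta$ and $h\gamma$ in place of $\eta$ and $\gamma$. The drift bound of Theorem~\ref{thm:poly} then holds for any number of steps, with $\|\hat f\cdot\nabla p\|$ increased by $O(h)$. So discretization errors do not accumulate either.
\end{remark}

\section{Examples}
We report no experiments. Two benchmarks from \cite{concernet} illustrate the two sides of the trade-off.

\subsection{Spring Mass System}
For $n=2$, the fields of Theorem~\ref{thm:lower} are springs with frequency $4\eta$ and rest positions $\pm10\rho$. They differ by only $80\eta\rho$. The difference of their energies is a multiple of the position. A model that conserves both energies to within $O(\rho)$ therefore cannot complete an oscillation, while a model of accuracy $\eta$ must.

\subsection{Kepler System}
After rescaling, let $\X$ be a finite union of boxes that avoids collisions and contains an elliptic orbit in its interior. Energy, angular momentum and the Laplace--Runge--Lenz vector are analytic near $\X$. These four scalar laws are functionally dependent, so their Jacobian never has full rank. Theorem~\ref{thm:stat} controls all of them. The orbit is a regular level set of the last three. Hence, for large $N$, a model of accuracy $\tilde O(N^{-1/4})$ started on the true orbit stays within $\tilde O(N^{-1/4})$ of that closed curve forever.

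\section{Discussions}

\subsection{Obeying Laws vs.\ Discovering Them}
On the cube, consider $f_\epsilon(x)=\frac14(-x_2,x_1,0,\dots,0)-\epsilon x$. For $\epsilon=0$ it conserves $x_1^2+x_2^2$. For $\epsilon>0$ all trajectories in the unit ball tend to the origin, so every analytic law is constant. For fixed $N$, the distribution of the data converges in total variation as $\epsilon\to0$. No test can therefore decide, uniformly over our class, whether a nonconstant law exists. Theorem~\ref{thm:stat} is uniform over the same class. It avoids the decision because stopping a very slow variation costs very little accuracy.

\subsection{Conservation vs.\ Dissipation}
One might expect the same trade-off for quantities that can only decrease, such as Lyapunov functions. It fails for them.

\begin{proposition}\label{prop:diss}
Let $n=4$, with $\X,\eta,\rho$ as in Theorem~\ref{thm:lower}. Strengthen trustworthiness by requiring $g(x(t))-g(x(0))\le\rho\|g\|_r$ on all solutions, for all $g\in\mathcal A_r$ with $f\cdot\nabla g\le0$ on $\X$. Then there are two affine fields at distance $800\eta\rho^2$ such that no continuous field is trustworthy for both.
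\end{proposition}

So dissipation inequalities require $\eta\rho^2\ge\delta/400$. We do not know whether this is attainable.

\subsection{Scope and Limitations}
The constant $\Lambda$ is large, and our bounds are not numerically useful in high dimension. Part of this is unavoidable: for $n,d\ge2$, any construction satisfying Theorem~\ref{thm:poly} has $\Lambda\ge(d-1)^{\lfloor n/2\rfloor-1}/16$ (Appendix~\ref{app:lower}). The exponent of $d$ is thus of the right order, but we have not found its exact value.

The base model must be accurate in the supremum norm, and the correction is small in that norm only. The lower bound is a worst-case statement about derivative observations. Well-conditioned systems or very long observed trajectories may allow better rates. Finally, we do not treat laws of low regularity.

\section{Conclusion}
A learned model can obey all analytic conservation laws of an unknown system for all time without identifying any of them. It suffices to weight observables by how slowly they vary and to project near a transversal family of level sets. Up to logarithms, accuracy times drift then equals the estimation error, and no method does better.

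\appendix
\section{Supplementary Proofs}\label{app}

We use four published results.
\begin{itemize}
\item[(F1)] \emph{Warren's bound} \cite{warren}. If $s\ge n$, then $s$ real polynomials of degree at most $d$ on $\R^n$ realize at most $(4eds/n)^n$ sign vectors in $\{-1,1\}^s$.
\item[(F2)] \emph{Quantifier elimination} \cite{renegar,bpr}. Let a subset of $\R^k\times\R^l$, with $k\ge1$ and $l\le2$, be described by a Boolean combination of sign conditions on $s\ge2$ polynomials of degree at most $D$. Its projection to $\R^l$ has such a description by at most $(sD)^{Ck}$ polynomials of degree at most $(sD)^{Ck}$. For $l=1$ it therefore has at most $(sD)^{Ck}$ connected components, with a larger $C$.
\item[(F3)] \emph{Lov\'asz local lemma} \cite{alon}. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $\Delta$ of the others. If $ep(\Delta+1)\le1$, then with positive probability none occurs.
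\item[(F4)] \emph{Ple\'sniak's uniform Bernstein--Walsh--Siciak theorem}; see \cite{pierzchala}. Let $E$ be a polynomially convex compact subset of an open set $V\subset\mathbb C^n$. There are $A>0$ and $\theta<1$ such that, for every $d$, every bounded holomorphic $g$ on $V$ is within $A\theta^d\sup_V|g|$ on $E$ of a polynomial of degree at most $d$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:walls}}

We choose balls so that each interacts with a bounded number of others. We then show that random levels are unlikely to violate (W2) in any one place, and conclude by the local lemma. A union bound would not suffice, because the number of balls grows with the size of $Y$.

\begin{lemma}\label{lem:pack}
Suppose $\nu$ points of $Y(\R^n)$ lie in a ball of radius $R\ge1$ and have pairwise distances at least $1$. Then $\nu\le(160dR)^{2n}$.
\end{lemma}

\begin{proof}
Let $z$ be the center, and lift each point $y$ to $(y-z,R)\in\R^{m+1}$. Two lifts have norms at most $\sqrt2R$. They span a parallelogram of area at least $R$, since they are at least $1$ apart and the line through them has distance at least $R$ from the origin. Their angle is therefore at least $1/(2R)$. A uniformly random linear hyperplane separates them with probability at least $1/(2\pi R)$.

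Take $s=n+\lceil4\pi R\log\nu\rceil$ independent hyperplanes. A given pair is separated by none of them with probability at most $\nu^{-2}$. So some choice separates all pairs and contains no lift. Composing these linear forms with $x\mapsto(Y(x)-z,R)$ gives $s$ polynomials of degree at most $d$ that realize $\nu$ sign vectors. Put $u=\nu^{1/n}$. By (F1) and $\log u\le\sqrt u$,
\[
u\le4ed(2+4\pi R\log u)\le4e(2+4\pi)dR\sqrt u\le160dR\sqrt u.\qedhere
\]
\end{proof}

Call a nonempty index set $J$ \emph{linked} if $|J|\le n+1$ and some $x\in Q$ has $\Phi_j(x)\le4$ for all $j\in J$.

\begin{lemma}\label{lem:cover}
There are finitely many centers $z_j\in Y(Q)$ and radii $\ell_j\in[3,15^n]$ such that (W1) holds and each index belongs to at most $K_1=(2^nd)^{Cn}$ linked sets.
\end{lemma}

\begin{proof}
Let $Z$ be a maximal subset of $Y(Q)$ with pairwise distances at least $1$. It is finite, and every point of $Y(Q)$ is within $1$ of it. Let $\nu(z,R)$ count the points of $Z$ in the closed ball of radius $R$ about $z$. Put $R_i=15^i$ and $\Gamma=(160dR_n)^2$.

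The \emph{rank} of $z\in Z$ is the least $i\ge0$ with $\nu(z,R_{i+1})\le\Gamma^{i+1}$. By Lemma~\ref{lem:pack} it is at most $n-1$. A point of rank $i$ also has $\nu(z,R_i)\ge\Gamma^i$, trivially if $i=0$ and by minimality otherwise.

For each $i$, select a maximal set of points of rank $i$ with pairwise distances greater than $2R_i$. These are the centers, and they receive the radius $3R_i$. Any $Y(x)$ with $x\in Q$ is within $1$ of a point of $Z$ of some rank $i$, hence within $2R_i+1\le3R_i$ of a center of that rank. This is (W1).

For $z\in Z$, consider the centers of rank $i$ within $7R_i$ of $z$. The balls of radius $R_i$ about them are disjoint, and each holds at least $\Gamma^i$ points of $Z$. All these balls lie within $15R_i=R_{i+1}$ of any one of the centers. So there are at most $\Gamma$ such centers. Let $J(z)$ collect their indices over all $i$, so that $|J(z)|\le n\Gamma$.

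Now let $J\ni j$ be linked through $x$, and choose $z\in Z$ within $1$ of $Y(x)$. A center of rank $i$ indexed by $J$ is within $6R_i$ of $Y(x)$, so $J\subset J(z)$. Also $|z-z_j|\le R_n$, which leaves at most $\Gamma^n$ choices of $z$. For each there are at most $(n\Gamma)^n$ choices of $J$. The total is at most $(n\Gamma^2)^n\le(2^nd)^{Cn}$.
\end{proof}

\begin{lemma}\label{lem:sard}
Let $\Phi=(\Phi_1,\dots,\Phi_k)$ be any polynomials of degree at most $2d$ on $\R^n$, with $k\le n+1$. For $0<\sigma\le1$ let
\[
E=\Big\{x\in Q:\ \min_{|\lambda|=1}\Big|\sum_j\lambda_j\nabla\Phi_j(x)\Big|\le\sigma\Big\}.
\]
Then $[2,3]^k\cap(\Phi(E)+[-\sigma,\sigma]^k)$ has volume at most $K_2\sigma$, where $K_2=(2nd)^{Cn}$.
\end{lemma}

\begin{proof}
Dividing $\lambda$ by its entry of largest modulus shows that $E\subset\bigcup_iE_i$, where
\[
E_i=\Big\{x\in Q:\ \Big|\sum_j\lambda_j\nabla\Phi_j(x)\Big|\le\sqrt k\,\sigma\ \text{ for some }\lambda\in[-1,1]^k\text{ with }\lambda_i=1\Big\}.
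\]

\emph{Reduction to a curve.} Fix $i$ and numbers $c_j$ for $j\ne i$. Define the compact sets
\[
S_t=\{x\in E_i:\ \Phi_i(x)=t,\ \Phi_j(x)=c_j\text{ for }j\ne i\},\qquad I=\{t:S_t\ne\emptyset\}.
\]
For each $t\in I$, the concave function $u\mapsto\min_{x\in S_t}u\cdot x$ is differentiable almost everywhere, and at such $u$ the minimizer is unique. By Fubini's theorem we can fix one $u$ for which the minimizer $x(t)$ is unique for almost every $t\in I$. The exceptional set is semialgebraic, hence finite. The function $x(t)$ is semialgebraic, so it is $C^1$ on an open set $I^\circ\subset I$ with $I\setminus I^\circ$ finite.

For $t\in I^\circ$, differentiate the equations defining $S_t$ and use a vector $\lambda$ witnessing $x(t)\in E_i$. This gives
\[
1=\sum_j\lambda_j\nabla\Phi_j(x(t))\cdot x'(t)\le\sqrt k\,\sigma\,|x'(t)|.
\]
By the area formula, the length of $I$ satisfies
\begin{equation}\label{eq:length}
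|I|\le\sqrt k\,\sigma\sum_{l=1}^n\int_{I^\circ}|x_l'(t)|\,dt
=\sqrt k\,\sigma\sum_{l=1}^n\int_{-3}^3\#\{t\in I^\circ:x_l(t)=a\}\,da.
\end{equation}

\emph{Counting crossings.} Fix $l$. Let $I_a$ be the set of $t$ for which some minimizer has $l$-th coordinate $a$. It is the projection to the $t$-axis of
\[
\{(t,s):\exists x\in S_t,\ u\cdot x=s,\ x_l=a\}\ \setminus\ \{(t,s):\exists x\in S_t,\ u\cdot x<s\}.
\]
Each of these two planar sets is obtained by eliminating the $O(n)$ variables $(x,\lambda)$ from $O(n)$ polynomial conditions of degree at most $4d$. Apply (F2) to each, and once more to eliminate $s$. It follows that $I_a$ has at most $\beta=(2nd)^{Cn}$ components. The sets $I_a\cap I^\circ$ are disjoint for different $a$, so only countably many $I_a$ contain an interval. All the others have at most $\beta$ points. Thus \eqref{eq:length} gives $|I|\le6n\sqrt k\,\beta\sigma$.

Integrate over the $c_j$ and sum over $i$. The set $V_0=\Phi(E)\cap[1,4]^k$ then has volume at most $6nk^{3/2}3^{k-1}\beta\sigma$.

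\emph{Thickening.} For $i=1,\dots,k$, let $V_i\subset[0,5]^k$ be obtained from $V_{i-1}$ by adding the segment $[-\sigma,\sigma]$ along the $i$-th axis. The intersection of $V_{i-1}$ with a line in that direction is again defined by eliminating $O(n)$ variables from $O(n)$ conditions of degree at most $4d$. After enlarging $C$, it has at most $\beta$ components. So each step adds volume at most $2\sigma\beta\,5^{k-1}$. The set in the statement lies in $V_k$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walls}]
Take the centers and radii from Lemma~\ref{lem:cover}, and set
\[
\sigma=\frac1{e(n+1)K_1K_2}.
\]
Draw the levels $c_j$ independently and uniformly from $[2,3]$. Call a linked set $J$ \emph{bad} if there is $x\in Q$ at which all $j\in J$ are active and $|\sum_{j\in J}\lambda_j\nabla\Phi_j(x)|\le\sigma$ for some unit vector $\lambda$. By Lemma~\ref{lem:sard} this has probability at most $K_2\sigma$. The event depends only on $(c_j)_{j\in J}$, and $J$ meets at most $(n+1)K_1$ linked sets, including itself. By (F3), some choice of levels makes no linked set bad.

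Fix these levels and a point $x\in Q$. Every nonempty set of at most $n+1$ indices active at $x$ is linked. If $n+1$ indices were active, their gradients would be linearly dependent and the set would be bad. So the active set has at most $n$ elements. It is empty, or it is linked and not bad. This is (W2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{lemma}\label{lem:john}
Problem \eqref{eq:step1} has a maximizer $H$. Every polynomial $p$ of degree at most $d$ equals a constant plus $b\cdot H$, with $|b|\le\sqrt m\,[p]$.
\end{lemma}

\begin{proof}
Since $\X$ has interior points, $\operatorname{Cov}(e(x))$ is positive definite and the feasible matrices $B$ form a compact neighborhood of $0$. The objective is $2\log|\det B|$ plus a constant. So a maximizer exists and is invertible, and $p$ has the stated form for some $b$.

If $p$ is constant, take $b=0$. Otherwise normalize $[p]=1$, and for $t\in[0,1]$ let
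\[
H_t=\big((1-t)I+t\,bb^\top\big)^{1/2}H.
\]
Let $y$ be any vector of the form $\D H(x)$ or $\gamma(H(x)-H(x'))$ with $x,x'\in\X$. Then $|y|\le1$ and $|b\cdot y|\le1$, so $(1-t)|y|^2+t(b\cdot y)^2\le1$. Hence $H_t$ is feasible. Optimality gives $(1-t)^{m-1}(1-t+t|b|^2)\le1$. Differentiating at $t=0$ yields $|b|^2\le m$.
\end{proof}

\begin{lemma}\label{lem:gate}
The matrix $U$ in \eqref{eq:layer} is smooth near $Q$. At each point of $Q$ and for every vector $b$,
\[
|Ub|\le|Wb|/\sigma,\qquad\text{and}\qquad\nabla\Phi_j\cdot Ub=b_j\ \text{ whenever }w_j=1.
\]
\end{lemma}

\begin{proof}
Let $A=WG^\top GW+\sigma^2(I-W^2)$. For any $\lambda$, the vector $W\lambda$ is supported on active indices. So (W2) gives $A\succeq\sigma^2W^2+\sigma^2(I-W^2)=\sigma^2I$ on $Q$, and $U$ is smooth. Put $\lambda=A^{-1}Wb$. Then
\[
|Ub|^2=|GW\lambda|^2\le\lambda^\top A\lambda=(Wb)^\top A^{-1}Wb\le|Wb|^2/\sigma^2.
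\]
Also $WG^\top Ub=Wb-\sigma^2(I-W^2)\lambda$. The second claim is row $j$ of this identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Accuracy.} Let $x\in\X$ and $b=G^\top\hat f$. If $j$ is active, then $|Y-z_j|\le2\ell_j$. Since $|\D Y|\le\kappa$ and $\ell_j\ge3$,
\[
|b_j|=2|(Y-z_j)\cdot\D Y|/\ell_j^2\le2\kappa.
\]
At most $n$ indices are active, so Lemma~\ref{lem:gate} gives $|\tilde f-\hat f|\le2\kappa\sqrt n/\sigma=\eta/8$.

\emph{Exact invariants.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-\frac14]$ and $0$ on $[\frac14,\infty)$. Put $\chi_j=\chi((\Phi_j-c_j)/\sigma)$. Where $\nabla\chi_j\ne0$ we have $w_j=1$, and there $\nabla\Phi_j\cdot\tilde f=b_j-b_j=0$. So $\tilde f\cdot\nabla\chi_j=0$ on all of $\X$. By (W1), $\sum_j\chi_j\ge1$ on $Q$. Choose $a_j\in Q$ with $Y(a_j)=z_j$, and define
\begin{equation}\label{eq:ptilde}
\tilde p=\frac{\sum_j p(a_j)\,\chi_j}{\sum_j\chi_j}.
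\end{equation}
This function is smooth on $Q$ and is an exact invariant of $\tilde f$.

\emph{Closeness.} If $\chi_j(x)>0$, then $\Phi_j(x)\le4$, so $|H(x)-H(a_j)|\le2\cdot15^n/\kappa$. By Lemma~\ref{lem:john},
\[
|p(x)-p(a_j)|\le\frac{2\cdot15^n\sqrt m}{\kappa}\,[p]=\frac\Lambda\eta\,[p],\qquad\Lambda=\frac{32\cdot15^n\sqrt{mn}}{\sigma}.
\]
Averaging with the weights in \eqref{eq:ptilde} bounds $\|p-\tilde p\|$. Since $m\le(d+1)^n$, we have $\Lambda\le(2^nd)^{Cn}$. Finally, $\tilde p$ is constant on solutions, so $\Drift(\tilde f,p)\le2\|p-\tilde p\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}

\begin{proof}
A compact subset of $\R^n$ is polynomially convex, so $\X$ has a polynomially convex compact neighborhood inside $\X_r$. Apply (F4) to that neighborhood, use Cauchy's estimates, and take real parts of the coefficients. We obtain $A>0$ and $\theta<1$, depending only on $\X$ and $r$, such that each $g\in\mathcal A_r$ has a real polynomial $p$ of degree at most $d$ with
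\begin{equation}\label{eq:approx}
\|g-p\|+\|\nabla g-\nabla p\|\le A\theta^d\|g\|_r.
\end{equation}
Choose $C_1$ so that $A\theta^d\le\delta$.

Let $g$ be a law of $f$ with $\|g\|_r=1$. Cauchy's estimate gives $\|\nabla g\|\le1/r$. Since $f\cdot\nabla g=0$,
\[
\hat f\cdot\nabla p=(\hat f-f)\cdot\nabla g+\hat f\cdot\nabla(p-g),
\]
so $\|\D p\|\le\delta/r+2\delta$. Also $\diam p(\X)\le2+2\delta\le3$. Hence $[p]\le3\delta/r$. Theorem~\ref{thm:poly} gives a smooth exact invariant $\tilde p$ of $\tilde f$ with
\[
\|g-\tilde p\|\le\delta+\frac{3\Lambda\delta}{r\eta}.
\]
The drift of $g$ is at most twice this. Substituting the value of $d$ into $\Lambda\le(2^nd)^{Cn}$ gives the stated $\rho$. The triangle inequality gives $\|\tilde f-f\|\le\eta+\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $K=\lfloor n/2\rfloor$, $\omega=4\eta$ and $a=10\rho$. Let $q$ be the largest integer with $10^{q+1}\rho<1$. Then $q\ge2$ and $2q\ge q+2\ge\log_{10}(1/\rho)$.

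\emph{The two systems.} Use complex coordinates $u_k=x_{2k-1}+ix_{2k}$. Define $f_\pm$ as the chain of resonant oscillators
\[
\dot u_1=i\omega q^{1-K}(u_1\mp a),\qquad\dot u_k=i\omega q^{k-K}u_k\quad(2\le k\le K),
\]
with $\dot x_n=0$ if $n$ is odd. All coordinates have modulus at most $2$ on $\X_r$, so $\|f_\pm\|_r\le3\sqrt n\,\omega\le1$. The difference $f_+-f_-$ is a constant vector of norm $2a\omega q^{1-K}\le80\eta\rho/L_n(\rho)$.

Put $\zeta_1=u_1-a$ and $\zeta_k=u_k$ for $k\ge2$. The following real polynomials in $x$ are laws of $f_+$:
\begin{itemize}
\item $|\zeta_k|^2$, with $\|\cdot\|_r\le9$;
\item $\operatorname{Re}(\bar\zeta_{k+1}\zeta_k^q)$ for $k<K$, with $\|\cdot\|_r\le5^{q+1}$;
\item $x_n$ if $n$ is odd, with $\|\cdot\|_r\le2$.
\end{itemize}
The polynomial $|u_1+a|^2$ is a law of $f_-$, with $\|\cdot\|_r\le9$.

\emph{The slowest oscillator must turn.} Suppose $v$ is $(\eta,\rho)$-trustworthy for $f_+$. By Peano's theorem there is a solution of $\dot x=v(x)$ starting from $\zeta_1=\dots=\zeta_K=1/2$, with $x_n=0$ if $n$ is odd. Since $9\rho<1/8$, it satisfies $1/3<|\zeta_k|<2/3$, and $|x_n|\le2\rho$ if $n$ is odd. It therefore stays in a compact subset of the interior of $\X$ and extends to all $t\ge0$.

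Let $\theta_k(t)$ be the continuous argument of $\zeta_k$ with $\theta_k(0)=0$. The law $\operatorname{Re}(\bar\zeta_{k+1}\zeta_k^q)$ starts at $2^{-q-1}$ and drifts by at most $5^{q+1}\rho<2^{-q-1}$. It stays positive, so $|q\theta_k-\theta_{k+1}|<\pi/2$ for all time. Accuracy gives
\[
\dot\theta_K\ge\omega-\eta/|\zeta_K|\ge\eta.
\]
Hence $\theta_K\to\infty$, and then $\theta_1\to\infty$. At a time when $\theta_1=\pi/2$, the coordinate $x_1$ has changed by exactly $1/2$.

\emph{The contradiction.} At that time $|u_1+a|^2-|u_1-a|^2=4ax_1$ has changed by $2a=20\rho$. If $v$ were also trustworthy for $f_-$, this change would be at most $18\rho$.
\end{proof}

The same example bounds $\Lambda$ from below. Take $a=0$, $q=d-1$ and $\hat f=f_+$. The laws listed above have degree at most $d$, and their seminorms $[\cdot]$ tend to zero with $\gamma$. For small $\gamma$, the argument shows that any $\tilde f$ satisfying Theorem~\ref{thm:poly} has $\Drift(\tilde f,x_1)\ge1/2$, while $[x_1]\le4\eta q^{1-K}$. Thus $\Lambda\ge q^{K-1}/16$.

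\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
(a) Here $\lesssim$ hides constants depending on $\X$ and $r$. Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the polynomials of degree at most $k\ge1$, for the uniform distribution on $\X$. Then $M\le(k+1)^n$. Let $\Pi$ be the orthogonal projection onto their span. Expanding in Legendre polynomials on each box shows that $\|p\|\lesssim k^n\|p\|_{L^2}$ on this span. Define
\[
\hat f=\sum_{l=1}^M\Big(\frac1N\sum_{i=1}^N\big(f(x^i)+\xi^i\big)\phi_l(x^i)\Big)\phi_l.
\]
Each coefficient is unbiased for the corresponding coefficient of $\Pi f$, with mean square error at most $(n+1)/N$. Hence $\mathbb E\|\hat f-\Pi f\|^2\lesssim k^{3n}/N$. Applying \eqref{eq:approx} to the components of $f$ gives $\|\Pi f-f\|\lesssim k^n\theta^k$.

Take $k$ to be a sufficiently large multiple of $\log N$. By Markov's inequality, with probability at least $0.99$,
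\[
\|\hat f-f\|\le\delta:=C_4(\log N)^{3n/2}/\sqrt N,
\]
where $C_4=C_4(\X,r)\ge1$. We may round the coefficients to a fine grid and absorb the rounding error in $C_4$. Then $\hat f$ takes countably many values, so the choices made in Section~\ref{sec:method} are measurable in the data.

For large $C_3$ and $C$, the hypothesis and $\rho\le1$ imply $\delta\le\eta/3\le1/3$. On the event above we then have $\|\hat f\|\le2$. Apply Theorem~\ref{thm:analytic} with budget $\eta/2$. The resulting field is smooth and within $\eta$ of $f$. Since $\log(1/\delta)\le\log N$, its drift parameter is at most $2C_2(\delta/\eta)(\log N)^{Cn}$. This is at most $\rho$ once the constants in the hypothesis are large enough.

(b) We use Le Cam's two-point method. By Theorem~\ref{thm:lower}, the learner's success events for $f_+$ and $f_-$ are disjoint. The two data distributions therefore have total variation distance at least $0.98$. Put $\Delta=\|f_+-f_-\|$. By the chain rule, their Kullback--Leibler divergence is at most $N\Delta^2/2$, also for adaptive queries. Pinsker's inequality gives $0.98\le\sqrt N\Delta/2$. Since $\Delta\le80\eta\rho/L_n(\rho)$ and $1.96/80>1/41$, the claim follows.
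\end{proof}

\subsection{Proof of Theorem~\ref{thm:maps}}

\begin{proof}
Lemma~\ref{lem:john} holds for the new $\D$ with the same proof. Construct $Y=\kappa H$, the walls and $U$ as before. Now $|Y(\hat F(x))-Y(x)|\le\kappa$ on $\X$.

Fix a smooth $T:\R\to\R$ with $0\le T'\le1$, such that $T(s)=s$ for $s\le4$ and $T$ is constant on $[5,\infty)$. The function $y\mapsto T(|y-z_j|^2/\ell_j^2)$ has Lipschitz constant at most $2\sqrt5/\ell_j\le2$. So for $x\in\X$ the numbers
\[
b_j=T(\Phi_j(x))-T(\Phi_j(\hat F(x)))
\]
satisfy $|b_j|\le2\kappa\le\sigma/8$. With $x$ and $b$ fixed, solve
\[
y'(s)=U(y(s))\,b,\qquad y(0)=\hat F(x),
\]
and set $\tilde F(x)=y(1)$. By Lemma~\ref{lem:gate}, the speed in $Q$ is at most $2\kappa\sqrt n/\sigma=\eta/8$. So the solution stays in $Q$ for $s\in[0,1]$, and $|\tilde F(x)-\hat F(x)|\le\eta$. Smooth dependence on parameters makes $\tilde F(x)$ a smooth function of $(x,\hat F(x))$.

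Fix $j$ and let
\[
u(s)=T(\Phi_j(y(s)))+(1-s)b_j-c_j.
\]
If $|u(s)|\le\sigma/4$, then $|T(\Phi_j(y(s)))-c_j|\le3\sigma/8$. In that case $\Phi_j(y(s))<4$ and $w_j(y(s))=1$, so Lemma~\ref{lem:gate} gives $u'(s)=b_j-b_j=0$. If $|u(s)|>\sigma/4$, then $\chi'(u(s)/\sigma)=0$. Hence $\chi(u(s)/\sigma)$ is constant in $s$.

We have $\chi_j=\chi((T\circ\Phi_j-c_j)/\sigma)$, because both sides vanish where $\Phi_j\ge4$. Comparing $s=0$ with $s=1$ therefore gives $\chi_j(x)=\chi_j(\tilde F(x))$. So the function $\tilde p$ of \eqref{eq:ptilde} is invariant under $\tilde F$. The bound on $\|p-\tilde p\|$ is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:diss}}

\begin{proof}
Let $a=10\rho$ and $f_\pm=4\eta(-x_2,\,x_1,\,a,\,\pm a^2)$. These fields are at distance $800\eta\rho^2$. Both conserve $x_1^2+x_2^2$, and $f_\pm$ conserves $x_4\mp ax_3$. Along both, the functions $-x_3$, $ax_1-x_3$ and $-ax_1-x_3$ are nonincreasing on $\X$. All these linear functions have $\|\cdot\|_r\le3$.

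Suppose $v$ is trustworthy for both fields in the stronger sense, and start a solution at $(\frac12,0,-\frac12,0)$. As in Appendix~\ref{app:lower}, the pair $(x_1,x_2)$ keeps a radius in $(\frac13,\frac23)$ and turns at rate at least $\eta$. Also $x_3\ge-\frac12-3\rho$ and $|x_4|\le2a+3\rho$. So the solution continues in $\X$ at least until $x_3=\frac12$.

In each half-turn from the $x_1$-axis back to that axis, $x_1$ changes by more than $2/3$. The inequality for one of $\pm ax_1-x_3$ then forces $x_3$ to increase by at least $2a/3-3\rho>3\rho$. Thus $x_3$ reaches $\frac12$. The difference $2ax_3$ of the two linear laws has then changed by $20\rho$, whereas trustworthiness allows at most $6\rho$.
\end{proof}

\end{document}
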